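# Least Favorable Priors for the Quantized Gaussian Model Have One Mass Point per Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an observation takes $N$ values, a least favorable prior for a scalar parameter can be sought among distributions with $O(N)$ mass points. Dytso, Goldenbaum, Poor and Shamai proved this and applied it to a uniformly quantized Gaussian observation. This paper shows that in that very model the reduction is tight up to an additive constant. If the parameter ranges over the span of the quantizer, every least favorable prior has between $N-C(\sigma)$ and $N+1$ mass points, where $\sigma$ is the ratio of the noise level to the step size. The reason is that, outside a boundary layer, exactly one mass point sits next to each quantizer threshold. This holds for every $\sigma>0$, although the variation of the risk that singles out the thresholds is only of order $\sigma^2e^{-2\pi^2\sigma^2}$ for large $\sigma$. The width of the boundary layer is nevertheless polynomial: it is at least of order $\sigma^2$ and at most $\sigma^{4+o(1)}$.

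## 1 INTRODUCTION

Suppose that a parameter $x$ in a compact interval $\Omega$ is to be estimated under squared error from
$$Y=\text{the element of }\{1,\dots,N\}\text{ nearest to }x+\sigma Z,\qquad Z\sim\mathcal N(0,1).$$
A prior on $\Omega$ is *least favorable* if it maximizes the Bayesian risk $\mathbb E[(X-\mathbb E[X|Y])^2]$. Its conditional mean is then a minimax estimator.

Dytso et al. (2022) reduce the search for such a prior to a finite-dimensional problem. For a scalar parameter, their Theorem 2 provides a least favorable prior with at most $2N$ mass points, or at most $N$ under a condition they call T-compatibility. In their Section 5.3 they use the bound $N$ for the model above with $\sigma=1$. The priors they compute are smaller, with six points for nine levels, for instance.

One might therefore expect that the smoothness of Gaussian noise allows a saving by a constant factor, particularly when the noise is much wider than a quantizer cell. The objective of this work is to show that no such saving exists.

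Section 2 collects some identities and states the problem. Section 3 presents the results, and Section 4 proves the main theorem. Section 5 applies it to two examples. Two complementary propositions are proved in the supplementary material.

### 1.1 Notational Remarks

The $\mathcal N(0,\sigma^2)$ density is $\varphi$. The elements of $\mathcal T:=\mathbb Z+\frac12$ are called *thresholds*. Sums over $y$ run over $\mathbb Z$, and sums over $t$ or $u$ run over $\mathcal T$. For a sequence $h$ on $\mathbb Z$ we put $\nabla h(t):=h_{t+1/2}-h_{t-1/2}$, and $h(x)$ is the value of $h$ at the integer nearest to $x$, with ties rounded up. Fourier transforms and series use the kernel $e^{i\xi x}$. The *depth* of a point is its distance from $\mathbb R\setminus\Omega$. The constants in $\lesssim$ and $O(\cdot)$ are absolute.

### 1.2 Past Work

Without quantization, the least favorable prior for a normal mean in $[-A,A]$ has finite support (Ghosh, 1964). It was determined for small $A$ by Casella and Strawderman (1981), and its limiting shape was found by Bickel (1981). Barletta and Dytso (2026) show that it has at least $cA\sqrt{\log A}$ points. For the related capacity problem, Firdaus et al. (2026) obtain a lower bound of order $A^{4/3}$ by showing that the optimal output density is exponentially close to a constant. Lemma 6 below plays a similar role for us.

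For finite output alphabets, upper bounds go back to Witsenhausen (1980) and, for the capacity of quantized Gaussian channels, to Singh et al. (2008). We know of no earlier result that matches the bound of Dytso et al. (2022) in the quantized Gaussian model, or that locates the mass points.

Several of our tools are classical. Lemma 1 is a form of the admissibility argument of Blyth (1951) and Stein (1959). Lemma 3 is modeled on estimates for Gaussian cardinal interpolation (Riemenschneider and Sivakumar, 1999). Proposition 1 uses the zero-counting methods of Dytso et al. (2020).

## 2 PRELIMINARIES AND PROBLEM STATEMENT

### 2.1 The Quantized Gaussian Kernel

Let $W(v):=\int_{-1/2}^{1/2}\varphi(v-w)\,dw$. Then $x+\sigma Z$ rounds to $y$ with probability $W(x-y)$. Since $v\varphi(v)=-\sigma^2\varphi'(v)$,
$$vW(v)=\int_{-1/2}^{1/2}w\varphi(v-w)\,dw+\sigma^2\bigl[\varphi(v-\tfrac12)-\varphi(v+\tfrac12)\bigr]=-K'(v),\tag{1}$$
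where $K:=\varphi*k$ and $k(w):=(\sigma^2+\frac18-\frac{w^2}2)\mathbf 1\{|w|\le\frac12\}$.

Let $F$ be a step function of at most linear growth, with jumps $\Delta_t$ at the thresholds. Stein's (1981) integration by parts gives
$$\mathbb E(F(x+\sigma Z)-x)^2=\int\bigl[(F(w)-w)^2-\sigma^2\bigr]\varphi(w-x)\,dw+2\sigma^2\sum_t\Delta_t\varphi(t-x).\tag{2}$$
Taking $F$ to be rounding and expanding in a Fourier series, we obtain
$$r_0(x):=\sum_y(y-x)^2W(x-y)=\sigma^2+\frac1{12}+\sum_{n\ge1}\Bigl(4\sigma^2+\frac1{\pi^2n^2}\Bigr)e^{-2\pi^2n^2\sigma^2}\cos2\pi n(x-\tfrac12).\tag{3}$$
Thus $r_0$ attains its maximum $\rho$ exactly on $\mathcal T$, and $r_0''<0$ there.

Finally, put $H_j:=\sum_{u>j}uW(u)$ for $j\in\mathbb Z$. This sequence is even and positive, and its sum is $\rho$. For every sequence $d$ of polynomial growth,
$$\nabla(H*d)(t)=\sum_yd_y(y-t)W(t-y).\tag{4}$$

### 2.2 Conditional Expectation

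Let $P$ be any least favorable prior and $R$ its Bayesian risk. Put $f_y:=\mathbb E[X|Y=y]$, extended by $f_y=f_1$ for $y<1$ and $f_y=f_N$ for $y>N$, and let $g_y:=f_y-y$. The risk of $f$ is $r(x)=\sum_y(f_y-x)^2W(x-y)$, and
$$\int(y+g_y-x)W(x-y)\,dP(x)=0,\qquad1<y<N.\tag{5}$$
The derivative of the Bayesian risk in the direction $\delta_x-P$ is $r(x)-R$, and $\int r\,dP=R$. Hence
$$r\le R\ \text{ on }\Omega,\qquad r=R\ \text{ on }\operatorname{supp}P.\tag{6}$$

Let $q:=\varphi*P$. By Tweedie's formula,
$$m(w):=\mathbb E[X\,|\,X+\sigma Z=w]=w+\sigma^2q'(w)/q(w).$$
This function is nondecreasing and takes values in $\Omega$, and $f_y$ is an average of it over the cell of $y$. So $f$ is nondecreasing, and
$$f_{y-1}\le w+\sigma^2q'(w)/q(w)\le f_{y+1}\qquad\text{for }|w-y|\le\tfrac12,\ 1<y<N.\tag{7}$$

### 2.3 Problem Statement

We assume throughout that the quantizer covers the parameter space.

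**Assumption 1.** $\Omega$ is a compact interval of positive length contained in $[\frac12,N+\frac12]$.

For $x\in\Omega$, clipping an integer to $\{1,\dots,N\}$ does not move it away from $x$. The estimator $Y$ therefore has risk at most $r_0$, which gives $R\le\rho$. Our objective is to determine the size and location of $\operatorname{supp}P$.

## 3 MAIN RESULT

**Theorem 1** *(One Mass Point per Threshold)*. *For every $\sigma>0$ and $\eta\in(0,\frac12)$ there is a finite $D=D(\sigma,\eta)$, independent of $N$ and $\Omega$, with the following properties.*

- *Under Assumption 1, for every least favorable prior and every threshold $t$ of depth at least $D$, the interval $[t-\frac12,t+\frac12]$ contains exactly one point of the support. This point lies within $\eta$ of $t$.*
- *For all sufficiently large $\sigma$, one may take $\eta=1/\sigma$ and $D=4\sigma^4(\log\sigma)^6$.*

The matching upper bound follows by standard methods (Section A).

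**Proposition 1.** *Every least favorable prior has at most $\min\{N+1,\ 5+26|\Omega|^2/\sigma^2\}$ points in its support.*

Counting the thresholds of depth at least $D$ gives the announced estimate.

**Corollary 1** *(Support Size)*. *Let $\Omega=[\frac12,N+\frac12]$. For every $\sigma>0$ there is a constant $C(\sigma)$ such that, for all $N$, every least favorable prior satisfies*
$$N-C(\sigma)\le|\operatorname{supp}P|\le N+1.$$
*For large $\sigma$ one may take $C(\sigma)=8\sigma^4(\log\sigma)^6+1$.*

For coarse quantizers the count is exact (Section B).

**Proposition 2.** *There is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and all $N$, every least favorable prior on $[\frac12,N+\frac12]$ has exactly $N+1$ mass points.*

**Remark 1.** By Proposition 2, the bound $N$ that T-compatibility would give is not valid for the quantized Gaussian family as a whole. The correct bound is $N+1$.

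## 4 PROOF OF THE MAIN THEOREM

### 4.1 Preliminaries

We freely translate the parameter and the levels by an integer so that $0\in\Omega$. For integers $y\in\Omega$ we have $g_y^2W(0)\le r(y)\le\rho$. For the other integers, $f_y$ lies between $f_0$ and $y$. With $G:=(\rho/W(0))^{1/2}\lesssim1+\sigma^2$, it follows that
$$|g_y|\le G\quad(y\in\Omega),\qquad|g_y|\le G+|y|\quad(y\in\mathbb Z).\tag{8}$$

**Lemma 1** *(Closeness to the Identity)*. *If $[-S,S]\subset\Omega$ and $S\ge10(1+\sigma)$, then $H*g$ is nonincreasing on the integers of $[-S,S]$, and*
$$0\le\rho-R\lesssim\frac{1+\sigma^4}{S^2},\qquad\sum_{|y|\le S/2}g_y^2\lesssim\frac{1+\sigma^4}S.$$

*Proof.* By (4) and (6), every threshold $t\in\Omega$ satisfies
$$2\nabla(H*g)(t)+\sum_yg_y^2W(t-y)=r(t)-\rho\le R-\rho\le0.$$
This proves monotonicity. Now multiply by $\zeta_t^2$, where $\zeta_t=(1-|t|/S)_+$, and sum over $t$. With $n_y=\sum_u\zeta_{y+u}^2W(u)$ and $c_y=\sum_u\zeta_{y+u}^2uW(u)$, we get
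$$(\rho-R)\sum_t\zeta_t^2+\sum_yn_yg_y^2\le2\sum_yc_yg_y\le\frac12\sum_yn_yg_y^2+2\sum_y\frac{c_y^2}{n_y}.$$
Pairing $u$ with $-u$ and using the Cauchy–Schwarz inequality gives
$$c_y^2\le2n_y\sum_{u>0}u^2W(u)(\zeta_{y+u}-\zeta_{y-u})^2.$$
Since $\sum_y(\zeta_{y+u}-\zeta_{y-u})^2\le8u^2/S$, we obtain $\sum_yc_y^2/n_y\lesssim(1+\sigma^4)/S$. Finally, $\sum_t\zeta_t^2\gtrsim S$, and $n_y\gtrsim1$ for $|y|\le S/2$. ∎

**Lemma 2** *(Invertibility)*. *For every $\sigma>0$, the Fourier series $\hat H$ is positive on $\mathbb R$.*

*Proof.* We have $\hat H(0)=\rho$, so it suffices to consider $0<\xi\le\pi$. Let $V(w):=\sum_u\varphi(u-w)\sin\xi u$, which is odd. Summation by parts and (1) give
$$2\sin(\xi/2)\hat H(\xi)=\sum_uuW(u)\sin\xi u=2\int_0^{1/2}wV(w)\,dw+2\sigma^2V(\tfrac12).\tag{9}$$
The function $V$ solves the heat equation with time variable $\sigma^2$. At all times $V(0)=0$, and by Poisson summation
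$$V(\tfrac12)=\sin(\xi/2)\sum_ne^{-\sigma^2(\xi+2\pi n)^2/2}>0.$$
As $\sigma\to0$, the term $u=\frac12$ of $V$ is positive, and the sum of the others tends to zero uniformly on $[0,\frac12]$. The maximum principle gives $V\ge0$ on $[0,\frac12]$, so (9) is positive. ∎

### 4.2 Proof of Theorem 1: Arbitrary $\sigma$

Fix $\sigma$ and $\eta$. If no $D$ works, there is a sequence of counterexamples in which the depth of the offending threshold tends to infinity. Translate that threshold to $\frac12$.

By Lemma 1, $R\to\rho$ and $g_y\to0$ for every $y$. With (8), this gives $r\to r_0$ in $C^2$ on compact sets. By (3), the zeros of $r-R$ in $[0,1]$ eventually lie in an interval around $\frac12$, of radius at most $\eta$, on which $r$ is strictly concave. As $r\le R$, there is at most one such zero. So the counterexamples must eventually satisfy $P([0,1])=0$.

Rescale each $P$ so that $q(0)=1$. By (7) and (8), $|m(w)-w|\le G+\frac32$ at points of depth at least $2$. Since $m$ is monotone with values in $\Omega$, we have $|m(w)-w|\le G+4$ throughout $\Omega$. Thus, uniformly along the sequence,
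$$\varphi(1)P([w-1,w+1])\le q(w)\le e^{(G+4)|w|/\sigma^2},\qquad w\in\Omega.$$
A subsequence therefore converges vaguely, and integrals of continuous functions with Gaussian decay converge as well. The limit is nonzero because $q(0)=1$. By (6) it has the form $\sum_tp_t\delta_t$, and $p_{1/2}=0$.

Passing to the limit in (5) gives $\sum_tp_t(y-t)W(t-y)=0$ for all $y$. Equivalently, $\sum_jp_{j+1/2}H_{y-j}$ does not depend on $y$. Since $H>0$ and $p\ge0$, the sequence $p$ is bounded. By Lemma 2 and Wiener's lemma, $H$ has a summable convolution inverse. Hence $p$ is constant. This is impossible, since $p\ne0$ and $p_{1/2}=0$. ∎

### 4.3 Proof of Theorem 1: Large $\sigma$

The oscillation in (3) is exponentially small in $\sigma^2$, so Lemma 1 alone would require an exponentially large depth. Instead, we show that at polynomial depth $g$ is exponentially close to a slowly varying sequence, which leaves the oscillation intact.

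All estimates below hold for sufficiently large $\sigma$, uniformly in $N$, $\Omega$ and $P$. Put
$$L=\log\sigma,\quad T=\sigma^4L^2,\quad S=\sigma^4L^6,\quad\varepsilon=L^{-2}=\sqrt{T/S},\quad\kappa=e^{-2\pi^2\sigma^2},\quad\delta=\kappa\sigma^2/S.$$

#### 4.3.1 Interpolation at the Thresholds

For an entire function $a$, let $\|a\|:=\sup_{v\in\mathbb C}|a(v)|e^{-|v|^2/\sigma^4}$. Let $\Lambda(x):=e^{-|x|/(8\sigma^2)}/(1+|x|)$.

**Lemma 3** *(Interpolation)*. *Let $j\in\{0,1,2\}$, $\|a\|<\infty$, and $A(x):=\sum_ya(y-x)W^{(j)}(y-x)$.*

*(a) For real $x$ we have $|A(x)|\lesssim\|a\|$. If $d$ is summable and $h=H*d$, then*
$$\sum_yd_ya(y-x)W^{(j)}(y-x)=\frac{A(x)}\rho h(x)+O\Bigl(\frac{\|a\|}{\sigma^2}\sum_t|\nabla h(t)|\Lambda(x-t)\Bigr).$$

*(b) For $j=0$ and $|\operatorname{Im}x|\le1$, we have $A(x)=\int aW+O(\kappa\sigma^{-2}\|a\|)$.*

*Proof.* Shifting the contour in the Gaussian integral shows that the Fourier transform of $aW^{(j)}$ is $e^{-\sigma^2\xi^2/2}\alpha(\xi)$, where
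$$\alpha(\xi)=\int_{-1/2}^{1/2}e^{i\xi w}\,\mathbb E\Bigl[a(w+\sigma Z+i\sigma^2\xi)\,\frac{\varphi^{(j)}}\varphi(\sigma Z+i\sigma^2\xi)\Bigr]dw=O\bigl(\|a\|e^{C|\xi|^2}\bigr).$$
If $j=0$ and $\xi=2\pi n\ne0$, then $\int_{-1/2}^{1/2}e^{i\xi w}dw=0$. Subtracting the value of the expectation at $w=0$, and applying Cauchy's estimate for $a'$ on discs of radius $\sigma^2$, gains a factor $\sigma^{-2}$. Poisson summation now gives (b).

For (a), we may assume that $x$ rounds to $0$. Consider the rectangle $|\operatorname{Re}\xi|\le\pi$, $|\operatorname{Im}\xi|\le1$. There, Poisson summation gives
$$B(\xi):=\sum_ya(y-x)W^{(j)}(y-x)e^{i\xi y}=O\bigl(\|a\|\,|e^{-\sigma^2\xi^2/2}|\bigr).$$
In particular, $A(x)=B(0)=O(\|a\|)$.

By (1), the transform of $vW(v)$ is $e^{-\sigma^2\xi^2/2}[2i\sigma^2\sin(\xi/2)+O(1)]$ for $|\operatorname{Im}\xi|\le1$. Apply Poisson summation to the first equality in (9) and divide by $\sin(\xi/2)$, using the maximum modulus principle near $0$. On the rectangle this gives
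$$e^{\sigma^2\xi^2/2}\hat H(\xi)=\sigma^2\bigl(1+e^{-2\pi\sigma^2(\pi-\xi)}+e^{-2\pi\sigma^2(\pi+\xi)}\bigr)+O(1).\tag{10}$$
Let $\mathcal D$ be the part of the rectangle where $|\operatorname{Re}\xi|\le\pi-\sigma^{-2}$ or $|\operatorname{Im}\xi|\le1/(4\sigma^2)$. On $\mathcal D$, each exponential in the parentheses has modulus at most $e^{-2\pi}$ or has nonnegative real part. Therefore
$$|\hat H(\xi)|\gtrsim\sigma^2|e^{-\sigma^2\xi^2/2}|\quad\text{on }\mathcal D.\tag{11}$$
It follows that the periodic function
$$\Gamma(\xi):=\frac{B(\xi)/\hat H(\xi)-B(0)/\rho}{e^{i\xi}-1}=\sum_n\Gamma_ne^{i\xi n}$$
is analytic and $O(\|a\|\sigma^{-2})$ on $\mathcal D$. Move the contour defining $\Gamma_n$ to the upper or lower boundary of $\mathcal D$. The pieces on $\operatorname{Re}\xi=\pm\pi$ cancel by periodicity, so
$$|\Gamma_n|\lesssim\frac{\|a\|}{\sigma^2}\Bigl(\sigma^{-2}e^{-|n|/(4\sigma^2)}+\int_{1/(4\sigma^2)}^1e^{-|n|\tau}d\tau+e^{-|n|}\Bigr)\lesssim\frac{\|a\|}{\sigma^2}\Lambda(n).$$
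The error term in (a) equals $\sum_n\Gamma_n\nabla h(n+\frac12)$. For $d_y=e^{i\xi y}$ this is the definition of $\Gamma$, and the general case follows by Fourier inversion. ∎

#### 4.3.2 A Priori Estimates

Choose as origin an integer of depth at least $S$. Rescale $P$ so that $q(0)=1$, which does not affect (5)–(7).

**Lemma 4** *(Coarse Flatness)*.

*(a) $|g_y|\le1$ for $|y|\le S/2$, and $|(H*g)_0|\lesssim\sigma^4/S$.*

*(b) $q=1+O(\varepsilon)$ on $[-4T,4T]$.*

*(c) $P(I)=\int_Iq+O(\sigma)$ for every interval $I\subset[-3T,3T]$.*

*(d) For $|y|\le2T$, restricting the integral in (5) to $[-3T,3T]$ changes it by $O(e^{-\sigma^3})$.*

*Proof.* (a) The first claim follows from Lemma 1. That lemma and (8) also give $\sum_{|y|\le S/4}|(H*g)_y|\lesssim\sigma^4$. By monotonicity, all terms on one side of the origin are at least $|(H*g)_0|$.

(b) By (7), $|q'/q|\le3\sigma^{-2}$ on $[-6T,6T]$. So on $[-5T,5T]$ the function $M:=K*P=k*q$ equals $\sigma^2q\,(1+O(\sigma^{-2}))$. For $1\le j\le7$ we have
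$$|\varphi^{(j)}(v)|\lesssim\sigma^{-j}\bigl(\varphi(v-\sigma)+\varphi(v+\sigma)\bigr),$$
and hence $|(\log M)^{(j)}|\lesssim\sigma^{-j}$ there.

By (1) and (5), $M'(y)=g_y\int_{y-1/2}^{y+1/2}q$, so $|(\log M)'(y)|\lesssim|g_y|/\sigma^2$. Lemma 1 gives $\sum_{|y|\le5T}|g_y|\lesssim\varepsilon\sigma^2$. The Euler–Maclaurin formula, applied to $(\log M)'$, now yields
$$\log M(y)-\log M(0)=O(\varepsilon+\sigma^{-1}+T\sigma^{-7})=O(\varepsilon),\qquad|y|\le5T.$$

(c) If $I$ has endpoints $x_1$ and $x_2$, then $|\mathbf 1_I-\varphi*\mathbf 1_I|\lesssim\sigma\sum_i\varphi(\cdot-x_i)$. Integrate against $P$ and use (b).

(d) For $\pm x>3T$, the integrand is $O(e^{-\sigma^3}\varphi(x\mp3T))$. Use (b) again. ∎

From now on, integrals with respect to $P$ are taken over $[-3T,3T]$.

#### 4.3.3 A Slowly Varying Estimator

Given a polynomial $\gamma$, define
$$d_y:=(g_y-\gamma(y))\mathbf 1\{|y|\le2T\},\qquad h:=H*d,$$
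$$Q_y(x):=d_y\bigl[2(y+\gamma(y)-x)+d_y\bigr]W(x-y),\qquad Q:=\sum_yQ_y.$$

**Lemma 5** *(Reference Estimator)*. *There is a real polynomial $\gamma$ such that $h_0=0$,*
$$|\gamma(x+v)|\lesssim(\sigma^2/S)e^{|v|/\sigma^2}\qquad(x,v\in\mathbb C,\ |x|\le4T),\tag{12}$$
$$r-R=r_0-\rho+Q+O(\delta)\qquad\text{in }C^2[-T,T].\tag{13}$$

*Proof.* Let $n=\lceil100\sigma^2\rceil$. Give polynomials the submultiplicative norm $\|\sum c_jx^j\|_*=\sum|c_j|(10T)^j$. In degree at most $2n$, differentiation has norm at most $n/(5T)=o(1/\sigma)$. So convolution with $W$, and with $K/\int K$, differs from the identity by $o(1)$ in operator norm. Neither raises the degree.

Let $\Pi$ discard all terms of degree at least $n$. For $\gamma$ of degree at most $n$, define $\tilde\gamma$ by
$$2K*\tilde\gamma'=\Pi(R-\rho-W*\gamma^2),\qquad\sum_{|y|\le2T}H_y(\tilde\gamma(y)-g_y)=0.$$
Integration from $0$ has norm at most $10T$. By Lemmas 1 and 4(a),
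$$\|\tilde\gamma\|_*\lesssim\sigma^2/S+T\sigma^{-2}\bigl(\sigma^4/S^2+\|\gamma\|_*^2\bigr).$$
The map $\gamma\mapsto\tilde\gamma$ therefore preserves a ball of radius $O(\sigma^2/S)$, on which its Lipschitz constant is $O(T/S)$. Let $\gamma$ be its fixed point. Then $h_0=0$, and (12) follows from $|\gamma(x+v)|\le\|\gamma\|_*(1+|v|/(10T))^n$.

The risk of the estimator $y+\gamma(y)$ is $r_0(x)+\sum_ya_x(y-x)W(y-x)$, where
$$a_x(v)=2v\gamma(x+v)+\gamma(x+v)^2.$$
For complex $|x|\le4T$ we have $\|a_x\|\lesssim\sigma^4/S$, and by (1)
$$\int a_xW=(2K*\gamma'+W*\gamma^2)(x)=R-\rho+O(0.4^n).$$
By Lemma 3(b), this risk equals $r_0+R-\rho+O(\delta)$ if also $|\operatorname{Im}x|\le1$. Cauchy's estimate gives the same bound in $C^2[-T,T]$.

Finally, $r$ minus this risk equals $Q$, apart from the terms with $|y|>2T$. By (8) and (12), those terms are $O(e^{-\sigma^3})$ in $C^2[-T,T]$. ∎

#### 4.3.4 The Decay Estimate

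Combining (6) and (13), we have on $[-T,T]$
$$Q\le C\delta\ \text{ at the thresholds},\qquad Q\ge-C\delta\ \text{ on }\operatorname{supp}P.\tag{14}$$
These two opposite inequalities force $d$ to be very small.

**Lemma 6** *(Decay)*. *Let $1\le s\le\sigma$, and suppose that $P(I)\le s\sqrt L$ for all unit intervals $I\subset[-3T,3T]$. Put $\ell=100\sigma^2/s$ and $\chi(x)=e^{-\ell x^2/T^2}$. Then*
$$E:=\sum_t\chi(t)|\nabla h(t)|+\sum_y\chi(y)d_y^2\lesssim\frac{\delta T}{\sqrt\ell}+e^{-\ell/2}.$$

*Proof.* We omit additive errors of size $O(\sigma^Ce^{-\ell})$, which the term $e^{-\ell/2}$ absorbs. Since $|d_y|\le2$ and $d$ is supported in $[-2T,2T]$, these include the contributions of $\nabla h(t)$ for $|t|>3T$, the $\chi$-weighted contributions of $T<|x|\le3T$, and the errors in Lemma 4(d).

Let $\nu$ be counting measure on $\mathcal T\cap[-3T,3T]$, and let $\mu$ stand for either $P$ or $\nu$. Both give mass $O(\sigma)$ to intervals of length $\sigma$, so $\int\chi\,d\mu\lesssim T/\sqrt\ell$. Put $\lambda=\ell/T$, so that $s\lambda\sigma^2=100\varepsilon$.

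*Step 1: weighted bounds.* On $[-3T,3T]$ we have $|\chi'/\chi|\le6\lambda=o(\sigma^{-2})$. Therefore
$$\int\chi(x)\sum_t|\nabla h(t)|\Lambda(x-t)\,d\mu(x)\lesssim sL^{3/2}E.\tag{15}$$
Since $h_0=0$, the value $|h(x)|$ is at most the sum of $|\nabla h(t)|$ over thresholds between $0$ and $x$. Exchanging sums and integrals, we obtain on $[-3T,3T]$
$$\chi|h|\le E,\qquad\int|\chi'h|\,dx\le E,\qquad\int|\chi''h|\,dx\lesssim\lambda E.\tag{16}$$
In particular, $\chi'h$ vanishes at $0$ and has total variation $O(\lambda E)$. Put $J:=\int_{-3T}^{3T}\chi'h\,dx$. Integration by parts, with Lemma 4(b,c) when $\mu=P$, gives
$$\int\chi'h\,d\mu=J+O((\varepsilon+\sigma\lambda)E)=J+o(E),\qquad\int|\chi'h|\,d\mu\lesssim E.\tag{17}$$

Next let $a_x(v)$ be either $\gamma(x+v)$ or $\gamma(x+v)\chi(x+v)/\chi(x)$. By (12), $\|a_x\|\lesssim\sigma^2/S$. Lemma 3(a), (15) and (16) give
$$\int\chi(x)\Bigl|\sum_yd_ya_x(y-x)W(x-y)\Bigr|d\mu(x)\lesssim\frac{T+sL^{3/2}}SE=o(E).\tag{18}$$

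*Step 2: a commutator.* Let
$$\mathcal C(x):=\sum_y(\chi(x)-\chi(y))d_y(y-x)W(x-y).$$
We apply Lemma 3 with $a(v)=v(1-e^{\beta v-\ell v^2/T^2})$, where $\beta=\chi'(x)/\chi(x)$. Here $\|a\|\lesssim\lambda\sigma^4$, and
$$\int aW=-\int v\sinh(\beta v)e^{-\ell v^2/T^2}W(v)\,dv=-\beta(\sigma^2+O(1)).$$
Since $\rho=\sigma^2+O(1)$, we get
$$\mathcal C(x)=-(1+O(\sigma^{-2}))\chi'(x)h(x)+O(\kappa E)+O\Bigl(\lambda\sigma^2\chi(x)\sum_t|\nabla h(t)|\Lambda(x-t)\Bigr).$$
Now $s\lambda\sigma^2L^{3/2}=100L^{-1/2}\to0$. So (15) and (17) give the same value for both measures:
$$\int\mathcal C\,d\mu=-J+o(E).\tag{19}$$

*Step 3: integration against the prior.* Since $Q_y(x)=[2d_y(y+g_y-x)-d_y^2]W(x-y)$, equation (5) gives $\int Q_y\,dP\le0$. Hence, by (14),
$$-O(\delta T/\sqrt\ell)\le\int\chi Q\,dP\le\int\sum_y(\chi(x)-\chi(y))Q_y(x)\,dP(x).$$
The last integrand has three parts, corresponding to the terms in the definition of $Q_y$. The first is $2\mathcal C$. The part containing $\gamma$ integrates to $o(E)$ by (18). The part containing $d_y^2$ does too, because
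$$\int|\chi(x)-\chi(y)|W(x-y)\,dP(x)\lesssim\lambda\sigma\chi(y).$$
With (19), we conclude that
$$J\le O(\delta T/\sqrt\ell)+o(E).\tag{20}$$

*Step 4: summation over the thresholds.* By (4), (19) and $\sum_t(y-t)W(t-y)=0$,
$$\int\chi\nabla h\,d\nu=\int\mathcal C\,d\nu=-J+o(E).$$
Put $e_t:=C\delta+2|\sum_yd_y\gamma(y)W(t-y)|$. For $|t|\le T$, (14) gives
$$2\nabla h(t)+\sum_yd_y^2W(t-y)\le e_t,$$
and consequently
$$2|\nabla h(t)|+\sum_yd_y^2W(t-y)\le-4\nabla h(t)+3e_t.$$
Multiply by $\chi(t)$ and sum. Using (18) and $\sum_t\chi(t)W(t-y)\gtrsim\chi(y)$, we obtain
$$cE\le4J+O(\delta T/\sqrt\ell)+o(E)$$
with an absolute $c>0$. Inserting (20) and absorbing $o(E)$ proves the lemma. ∎

#### 4.3.5 Bounding the Local Mass

We want to use Lemma 6 with $s=1$, but so far its hypothesis is known only for $s=\sigma$. To improve this, we test (5) against suitable sequences.

Assume the hypothesis of Lemma 6. For a summable sequence $b$, put $U_b(x):=\sum_yb_yK'(x-y)$. We claim that
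$$\Bigl|\int U_b\,dP\Bigr|\lesssim\frac{sL^2}S\|H*b\|_1+\sum_{|y|\le2T}|b_y|\bigl(|d_y|+e^{-\sigma^3}\bigr)+T\sum_{|y|>2T}|b_y|.\tag{21}$$
Indeed, the integral $\int[K'(x-y)+\gamma(y)W(x-y)]\,dP(x)$ is $O(|d_y|+e^{-\sigma^3})$ for $|y|\le2T$, by (5) and Lemma 4. It is $O(T)$ for every $y$, by (12). Finally, Lemma 3(a) bounds $\int|\sum_yb_y\gamma(y)W(x-y)|\,dP(x)$ by the first term in (21).

**Lemma 7** *(Improved Local Mass)*. *Under the hypothesis of Lemma 6, $P([-1,1])\lesssim\sqrt s$.*

*Proof.* We have $\kappa\le e^{-19.7\sigma^2/s}$, and $\chi(y)\ge e^{-\sigma^2/s}$ for $|y|\le T/10$. So Lemma 6 gives
$$|d_y|\le e^{-9\sigma^2/s},\qquad|y|\le T/10.$$

Fix $\Psi\ge0$ with $\Psi\ge1$ on $[-1,1]$, such that $\hat\Psi$ is supported in $[-1,1]$ and $|\hat\Psi^{(j)}|\le C^{j+1}(j!)^2$ for all $j$. For example, let $\hat\Psi$ be a multiple of the self-convolution of $e^{-1/(1-4\xi^2)}\mathbf 1\{|\xi|<\frac12\}$. Put $\omega=s^{-1/2}$ and $\psi(x)=\omega\Psi(\omega x)$, and define $\theta$ by $\hat\theta=\hat\psi/\hat K$.

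On the complex disc $|\xi|\le2\omega$ we have $|1/\hat K|\le e^{2\sigma^2/s}$. Cauchy's estimate then gives $|\hat\theta^{(j)}|\le e^{2\sigma^2/s}C^{j+1}(j!)^2\omega^{-j}$, with a larger $C$. Integrating by parts $j$ times and optimizing $j$, we obtain
$$|\theta(x)|\lesssim\exp\bigl(2\sigma^2/s-c\sqrt{\omega|x|}\bigr).$$

For $0\le z\le\sigma$, take $b_y=\theta(y-z)$. By Poisson summation, $U_b(x)=\psi'(x-z)+O(e^{-10\sigma^2})$ uniformly in $x$. On $[-\pi,\pi]$, the Fourier series of $H*b$ is $e^{i\xi z}\hat\psi\hat H/\hat K$. By (10), $\hat H/\hat K$ is analytic and $O(1)$ on a fixed neighborhood of $[-1,1]$. Two integrations by parts therefore give $\|H*b\|_1\lesssim1$.

In (21), the first term is now $O(\sigma L^2/S)$. The terms with $|y|\le T/10$ sum to $O(e^{-\sigma})$ by the bound on $d_y$. So do the others, because $\sqrt{\omega T}\ge L\sigma^2/s$. Thus the function $z\mapsto\int\psi(x-z)\,dP(x)$ has derivative $O(1/\sigma)$ on $[0,\sigma]$. Its average over that interval is $O(1)$ by Lemma 4(c). Hence $\omega P([-1,1])\le\int\psi\,dP\lesssim1$. ∎

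We now iterate. Consider the statement that
$$P([y-1,y+1])\le\tfrac12s\sqrt L\,q(y)\quad\text{for all integers }y\text{ of depth at least }D'.$$
It holds for $(s,D')=(\sigma,S)$, because $P([y-1,y+1])\le q(y)/\varphi(1)$. By Lemmas 4(b) and 7, the statement for $(s,D')$ implies the statement for $(\sqrt s,D'+4T)$.

After $O(\log L)$ steps we reach $s\le2$, and we apply Lemma 7 once more. Since $T\log L=o(S)$, whenever the origin has depth at least $2S$ we have
$$P(I)\lesssim1\quad\text{for all unit intervals }I\subset[-3T,3T].\tag{22}$$

#### 4.3.6 Locating the Mass Points

*At most one point per threshold.* Let the origin have depth at least $2S$. By (22), Lemma 6 applies with $s=1$ and gives $E\lesssim\kappa\sigma\varepsilon^2$.

On $[0,1]$, the function $Q$ and its first two derivatives are combinations of two kinds of sums:

- sums as in Lemma 3(a) with $a(v)\in\{1,v,\gamma(x+v)\}$, so that $\|a\|\lesssim\sigma^2$;
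- sums $\sum_yd_y^2W^{(j)}(x-y)$.

Both are $O(E+e^{-\sigma^3})$, since $\Lambda(x-t)\lesssim\chi(t)$ and $|W^{(j)}(x-y)|\lesssim\chi(y)$ for $|t|,|y|\le3T$. Thus (3) and (13) give
$$\frac{r(x)-R}{(4\sigma^2+\pi^{-2})\kappa}=\cos2\pi(x-\tfrac12)-1+O(\varepsilon^2/\sigma)\qquad\text{in }C^2[0,1].$$
Any support point in $[0,1]$ therefore lies near $\frac12$, where $r$ is strictly concave. So there is at most one. Since $r'$ vanishes at it, its distance from $\frac12$ is $O(\varepsilon^2/\sigma)$.

*At least one point per threshold.* Now let the origin have depth at least $3S$. By what was just shown, on $[-3T,3T]$ we can write
$$P=\sum_tp_t\delta_{x_t},\qquad0\le p_t\lesssim1,\qquad|x_t-t|\lesssim\varepsilon^2/\sigma.$$
Fix an integer $j$ with $|j|\le\sigma^2$, and let $b$ be the summable sequence for which $H*b$ is the indicator of $\{j\}$. By (11) and Lemma 6, respectively,
$$|b_y|\lesssim e^{\pi^2\sigma^2/2-|y-j|/(4\sigma^2)},\qquad|d_y|\lesssim\sqrt\sigma\,e^{-\pi^2\sigma^2+100\varepsilon|y|/\sigma^2}.$$
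Hence (21) gives $|\int U_b\,dP|\lesssim L^2/S$.

By (4), $U_b$ equals $1$ at $j-\frac12$, equals $-1$ at $j+\frac12$, and vanishes at all other thresholds. By Lemma 3(a), $|U_b'(x)|\lesssim\Lambda(x-j)$. Consequently,
$$|p_{j-1/2}-p_{j+1/2}|\lesssim L^2/S+L\varepsilon^2/\sigma=o(1/\sigma).$$
Thus $p_t=p_{1/2}+o(|t|/\sigma)$ uniformly for $|t|\le\sigma^2$. The points with $|x|>3T$ contribute $o(1)$ to $q(0)$, as in Lemma 4(d). Therefore
$$1=q(0)=\sum_{|t|\le\sigma^2}p_t\varphi(x_t)+o(1)=p_{1/2}+o(1),$$
and so $p_{1/2}>0$. This proves the second part of Theorem 1 with $D=4S$. ∎

## 5 EXAMPLES

### 5.1 Unit Step and Unit Noise

Dytso et al. (2022) take $\sigma=1$, levels $-M,\dots,M$, and $\Omega=[-A,A]$. If $A\le M+\frac12$, Theorem 1 shows that every least favorable prior has at least $2A-C$ mass points, with an absolute constant $C$.

For $A=M+\frac12$, their finite-dimensional parameterization can therefore contain a least favorable prior only if it allows $2M-O(1)$ points. By Proposition 1, $2M+2$ points suffice. Far from the boundary, the optimal locations approach the half-integers. Their plotted instances have $A=5$ and $M\le4$, and so fall outside Assumption 1.

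### 5.2 Fine Quantization

Let $\sigma$ be large and $\Omega=[\frac12,N+\frac12]$. For $N=\lfloor\sigma^2/52\rfloor$, Proposition 1 allows at most $5+N/2$ mass points. So the constants $C(\sigma)$ and $D$ must be at least of order $\sigma^2$, and a polynomial dependence on $\sigma$ cannot be avoided.

For $N=\lceil20\sigma^4(\log\sigma)^6\rceil$, on the other hand, Corollary 1 gives at least $N/2$ mass points. In terms of the normalized amplitude $A=N/(2\sigma)$, this is of order $A^{4/3}/(\log A)^2$. The exponent is the one that Firdaus et al. (2026) obtain for capacity. Our statement concerns the quantized model only, and we draw no conclusion for the unquantized one.

## 6 CONCLUSION

For a uniformly quantized Gaussian observation, every least favorable prior has exactly one mass point next to each threshold outside a boundary layer, at every noise level. When the parameter ranges over the span of the quantizer, this determines the support size up to an additive constant, and exactly for coarse quantizers. The growth exponent of the boundary layer lies between $2$ and $4$, and we have not determined it. We also give no numerical value for the constant at $\sigma=1$, which comes from a compactness argument. Parameter spaces that extend beyond the range of the quantizer are not treated.

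# Supplementary Material

## A PROOF OF PROPOSITION 1

We use Karlin's (1957) oscillation theorem in the following form. If a nonzero signed measure of polynomial growth changes sign at most $n$ times, then its convolution with a Gaussian has at most $n$ real zeros, counted with multiplicity.

By (2), $r-R$ is the convolution of $\varphi$ with a signed measure. Its atoms are nonnegative, because $f$ is nondecreasing. On each of the $N$ cells its density is the convex function $(f_y-w)^2-\sigma^2-R$. The measure is thus negative on at most $N$ intervals, and $r-R$ has at most $2N$ zeros.

By (6), each support point is a zero, and each one in the interior of $\Omega$ is at least a double zero. Hence $2|\operatorname{supp}P|-2\le2N$, which is the first bound.

For the second bound, choose coordinates in which $\Omega=[0,l]$. Then $0\le f_y\le l$ and $R\le l^2$, so $r(3l)-R\ge3l^2$. The function $r$ is entire, and $\int|\varphi(w-z)|\,dw=e^{(\operatorname{Im}z)^2/(2\sigma^2)}$. Therefore
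$$|r(z)-R|\le82\,l^2e^{18l^2/\sigma^2}\qquad\text{for }|z-3l|\le6l.$$
By Jensen's formula, the number of zeros in $|z-3l|\le3l$ is at most
$$\log_2\bigl(\tfrac{82}3e^{18l^2/\sigma^2}\bigr)\le5+26\,l^2/\sigma^2.$$
This disc contains $\Omega$. ∎

## B PROOF OF PROPOSITION 2

All limits are taken as $\sigma\to0$, uniformly in $N$ and in $1\le y\le N$. For fixed $0<v<\frac12$, evaluating $r$ at $y\pm v$ gives
$$(|g_y|+v)^2W(v)\le\rho\to\tfrac14.$$
Since $W(v)\to1$ and $v$ is arbitrary, $g_y\to0$. It follows that $r(y+v)\to v^2$ uniformly for $|v|\le\frac13$. As $R\ge r(y+\frac13)$, for small $\sigma$ no support point lies within $\frac14$ of an integer.

The numbers $f_1$ and $f_N$ are posterior means, so they lie in the convex hull of the support. Hence there is a support point below $1$ and another above $N$.

Suppose that $[y,y+1]$ contains no support point for some $1\le y<N$. Then the support lies in the union of $I_-=(-\infty,y-\frac14]$ and $I_+=[y+\frac54,\infty)$. Put
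$$F_j(x):=|x-f_j|\,\mathbb P(Y=j\,|\,X=x).$$
On $I_+$ we have $|x-f_{y+1}|\ge|x-f_y|/6$. The likelihood ratio of $y+1$ to $y$ increases with $x$, and at $x=y+1$ it tends to infinity. Hence $F_{y+1}>F_y$ on $I_+$ for small $\sigma$. In the same way, $F_y>F_{y+1}$ on $I_-$.

By the definition of the posterior mean, $\int_{I_-}F_j\,dP=\int_{I_+}F_j\,dP>0$ for $j=y$ and $j=y+1$. Therefore
$$\int_{I_-}F_y\,dP=\int_{I_+}F_y\,dP<\int_{I_+}F_{y+1}\,dP=\int_{I_-}F_{y+1}\,dP<\int_{I_-}F_y\,dP,$$
a contradiction. So the support has at least $(N-1)+2$ points, and Proposition 1 gives equality. ∎
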